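# One tie makes Rothblum's stable marriage system universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Király and Pap proved that Rothblum's system for bipartite stable matchings with strict preferences is totally dual integral (TDI). We determine how far this extends to weakly stable matchings with ties. A single tie between two edges, which changes one entry of the constraint matrix, allows every rational polytope to appear as a face, up to affine isomorphism. With $n$ nodes on each side, one such tie can force every optimal dual solution to have denominator $2^{\Omega(n^2)}$, while denominator $3^{n^2}$ or less suffices for any number of ties. On the other hand, in a bipartite graph with arbitrary ties the system is TDI whenever its polytope is integral. This last statement fails on $K_4$.

## 1 Introduction

The linear programming approach to the marriage model of Gale and Shapley [9] goes back to Vande Vate [18] and Rothblum [15]. Király and Pap [13] showed that Rothblum's system is TDI, and Barbato and Lancini [2] recently strengthened this to box-TDI. Much survives in non-bipartite graphs if preferences remain strict. The polytope is half-integral (Abeledo and Rothblum [1]), and the system is TDI whenever the polytope is integral (Chen, Ding, Hu and Zang [4]). Xiao [19] proved a hereditary version of this equivalence for multigraphs.

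With ties, finding a largest weakly stable matching is NP-hard [14]. Rothblum's system is then the standard relaxation, and it is known to have an integrality gap [12]. Hardness says nothing, however, about instances with just one tie of two edges. There a minimum cost solution is found by breaking the tie in both ways, so one might hope for half-integral dual solutions, or at least for bounded denominators.

We show that no such extension of the Király–Pap theorem exists. For bipartite graphs with $n$ nodes on each side, our results are the following.

- With one tie of two edges, every rational polytope is affinely isomorphic to a face of the relaxation (Theorem 3.1).
- With one such tie, any integer $q\geqslant2$ can be forced to divide the denominator of every optimal dual solution, using $n=O(\sqrt{\log q})$ (Theorem 3.3). This order of magnitude is optimal, even if arbitrarily many ties are allowed (Theorem 3.4).
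- With arbitrary ties, the system is TDI if and only if its polytope is integral (Theorem 3.6). Thus non-integrality is the only obstacle.
- With one tie of two edges, the convex hull of the weakly stable matchings can have $2^{\Omega(n)}$ facets (Theorem 3.9). So no other system of polynomial size in the edge variables can take the place of Rothblum's.

The construction also shows that for strict preferences, where an integer dual optimum exists, other optimal dual vertices can have arbitrary denominators (Corollary 3.5).

Let $G=(U,V;E)$ be a simple bipartite graph. We call the nodes of $U$ *men* and those of $V$ *women*, and $e=uv$ always means $u\in U$, $v\in V$. In a *preference system*, each node $w$ has a weak order $\leqslant_w$ on the set $D(w)$ of its edges, smaller edges being better. The *size* of the system is $n=\max(|U|,|V|)$. A *tie* is an indifference class with at least two edges. The system has a *single tie* if it has exactly one tie and this tie has two edges.

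An edge $f$ *dominates* $e$ if $f\leqslant_w e$ at a common endnode $w$. Let $\varphi(e)$ be the set of edges dominating $e$, and $\psi(e)$ the set of edges dominated by $e$. Both sets contain $e$. A matching is *weakly stable* if it meets every $\varphi(e)$. These matchings are the integer solutions of *Rothblum's system*

$$x\geqslant0,\qquad -x(D(w))\geqslant-1\quad(w\in U\cup V),\qquad x(\varphi(e))\geqslant1\quad(e\in E).\tag{1}$$

The inequalities of the last kind are the *stability inequalities*. The solution set of (1) is denoted by $P$. It is nonempty, since we can break the ties and apply [9]. The dual of $\min\{cx:x\in P\}$ is to maximize $\sum_e y(e)-\sum_w\pi(w)$ subject to

$$y\geqslant0,\qquad\pi\geqslant0,\qquad y(\psi(e))-\pi(u)-\pi(v)\leqslant c(e)\quad(e=uv\in E).\tag{2}$$

The system is *TDI* if the dual has an integer optimal solution for every integer $c$. The *denominator* of a rational vector is the least positive integer whose product with the vector is integral.

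## 2 Layered systems

In this section we encode linear equations by strict preferences, with one stability inequality left out. We then replace the missing inequality by a tie. We use the representation of fractional matchings by intervals due to Teo and Sethuraman [17].

A *layered system* of depth $r$ and width $N$, where $3\mid N$, has variables $z(j,i)\in[0,1]$ for $1\leqslant j\leqslant r$ and $0\leqslant i<N$. The pair $(j,i)$ is a *port* of layer $j$. The ports $(j,3k)$, $(j,3k+1)$, $(j,3k+2)$ form a *cell*. There are three kinds of equations:

- the equation $z(j,3k)+z(j,3k+1)=z(j,3k+2)$ for every cell;
- a set of *links*, of the form $z(j,i)=z(j+1,i')$;
- a set of equations fixing variables to $0$ or $1$.

Let $b\geqslant2$ be an integer such that $|i-i'|\leqslant b$ for every link. We assume $N>9rb$, which can be arranged by adding cells fixed to zero.

**The graph.** There are *ordinary* nodes $u_i,v_i$ $(i\in\mathbb Z_N)$ and two further nodes $u^*,v^*$. Put $\beta=2b+1$. The man of port $(j,i)$ is $u_{i-j\beta}$, and its woman is $v_{i+j\beta}$. Thus every ordinary node has one port in each layer. The edges are the following.

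- The edge $e_0=u^*v^*$, the *entry edges* $u_iv^*$ and the *exit edges* $u^*v_i$.
- The *opening edges* $u_iv_i$ and the *closing edges* $u_iv_{i+1}$.
- For $1\leqslant k\leqslant r+2$, the *$k$-clock edges* $u_iv_{i-2k}$ and $u_iv_{i-2k+1}$. For each $k$ they form a Hamiltonian cycle on the ordinary nodes.
- Seven *cell edges* for each cell. If its ports have men $m_0,m_1,m_2$ and women $w_0,w_1,w_2$, these are the *diagonal* edges $m_0w_0,m_1w_1,m_2w_2$ and the *off-diagonal* edges $m_0w_2,m_1w_2,m_2w_0,m_2w_1$.
- For each link $z(j,i)=z(j+1,i')$, a *link edge* between the man of $(j,i)$ and the woman of $(j+1,i')$.

**Claim 2.1.** *The graph is simple.*

*Proof.* Call $a'-a$ the difference of the edge $u_av_{a'}$. Cell edges of layer $j$ have differences within $b$ of $2j\beta$. Link edges between layers $j$ and $j+1$ have differences within $b$ of $(2j+1)\beta$. These ranges are pairwise disjoint. They also avoid the differences $-2r-4,\dots,1$, each of which is used by one perfect matching of clock, opening or closing edges. All differences lie in an interval of length $4rb+4r+b+4\leqslant9rb<N$, so they remain distinct modulo $N$. Within one range, distinct edges come from distinct pairs of ports and so have distinct pairs of endnodes. □

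**The preferences.** We write the list of a man from best to worst, and the list of a woman *from worst to best*. Let $K_k$ stand for the two $k$-clock edges at the node in question. The lists are

$$\begin{array}{ll}
u_i:&\text{opening},\ K_1,\ \text{entry},\ K_2,\ B_1,\ K_3,\ \dots,\ K_{r+1},\ B_r,\ K_{r+2},\ \text{closing};\\
v_i:&\text{opening},\ K_1,\ B_1,\ K_2,\ \dots,\ B_r,\ K_{r+1},\ \text{exit},\ K_{r+2},\ \text{closing};\\
u^*:&e_0,\ \text{the exit edges};\\
v^*:&\text{the entry edges},\ e_0.
\end{array}$$

The block $B_j$ consists of the edges that the node receives through its port in layer $j$: first the off-diagonal edges, then the link edges, then the diagonal edge. Orders not specified are arbitrary but strict. Notice that $B_j$ follows $K_j$ at a woman and $K_{j+1}$ at a man.

The edge $e_0$ is best at both endnodes, so its stability inequality is $x(e_0)\geqslant1$. Let $P'$ be the polytope defined by (1) without this inequality. Let $F$ be the face of $P'$ given by the following equations.

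- **(F1)** $x(D(w))=1$ for every node $w$.
- **(F2)** $x(e)=0$ and $x(\varphi(e))=1$ for every clock edge and link edge $e$.
- **(F3)** If a variable is fixed to $1$, then $x=0$ on the diagonal edge of its port. If it is fixed to $0$, then $x=0$ on the off-diagonal edges of its cell at the man of its port.
- **(F4)** $x(\varphi(e))=1$ for the last entry edge in the list of $v^*$, and for the first exit edge in the list of $u^*$.

**Theorem 2.2.** *Let $\sigma=1/(2N+r-1)$. The formula*

$$x(\text{diagonal edge of }(j,i))=\sigma\,(1-z(j,i))\tag{3}$$

*defines an affine bijection between $F$ and the solution set of the layered system. The edge $m_0w_2$ of a cell has value $\sigma$ times the first variable of the cell. If the equations of the layered system have only one real solution, then* (F1)–(F4) *have at most one real solution.*

*Proof.* Let $s_w(e)$ be the sum of $x$ over the edges preceding $e$ in the list of $w$. Under (F1),

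$$x(\varphi(e))=1+s_u(e)-s_v(e)\qquad(e=uv).\tag{4}$$

Let $x$ be any real solution of (F1)–(F4). The two $k$-clock edges at a node $w$ have the same value of $s_w$, and by (4) each has the same value at its two ends. Since they form a Hamiltonian cycle, this value is a number $\tau_k$ that does not depend on the node.

Summing $x$ over the cell edges of layer $j$, once at the women and once at the men, gives
$$N(\tau_{j+1}-\tau_j)=N(\tau_{j+2}-\tau_{j+1}).$$
So all differences $\tau_{k+1}-\tau_k$ equal one number $\sigma'$. Every entry and exit edge has value $\sigma'$, and $x(e_0)=1-N\sigma'$. By (4), the equations (F4) read
$$\tau_1=(N-1)\sigma',\qquad 1-N\sigma'=\tau_1+r\sigma'.$$
Hence $\sigma'=\sigma$, and all opening and closing edges have value $(N-1)\sigma$.

Define $z$ by (3), and consider a cell with variables $z_0,z_1,z_2$. Every block has total value $\sigma$. The blocks at $m_0,w_0,m_1,w_1$ give
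$$x(m_0w_2)=x(m_2w_0)=\sigma z_0,\qquad x(m_1w_2)=x(m_2w_1)=\sigma z_1.$$
The blocks at $m_2$ and $w_2$ then both give $z_0+z_1=z_2$.

For the edge $e=uv$ of a link between $(j,i)$ and $(j+1,i')$ we have
$$s_u(e)=\tau_{j+1}+\sigma z(j,i),\qquad s_v(e)=\tau_{j+1}+\sigma z(j+1,i').$$
So its stability inequality is tight exactly when the link holds. Finally, (F3) gives the fixed values. Thus $z$ satisfies all the equations and determines $x$ affinely. If $x\geqslant0$, then $0\leqslant z\leqslant1$.

Conversely, let $z$ solve the layered system, and define $x$ by the values just found. Then $x\geqslant0$ and (F1)–(F4) hold. By (4), it remains to check $s_u(e)\geqslant s_v(e)$ for $e\neq e_0$.

- Opening, closing, clock and link edges give equality.
- A cell edge of layer $j$ has $s_u(e)\geqslant\tau_{j+1}\geqslant s_v(e)$.
- An entry edge has $s_u(e)=(N-1)\sigma\geqslant s_v(e)$.
- An exit edge has $s_u(e)\geqslant1-N\sigma=\tau_{r+1}=s_v(e)$. □

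The next claim applies to any strict preference system in which an edge $e_0=u^*v^*$ is best at both endnodes.

**Claim 2.3.** *By adding one man and one woman, one obtains a preference system with a single tie whose polytope $P$ is affinely isomorphic to $P'$. The isomorphism keeps the coordinates outside $e_0$ and is a bijection on integer points.*

*Proof.* Replace $e_0$ by the path with edges $f_1=u^*v^\circ$, $f_2=u^\circ v^\circ$, $f_3=u^\circ v^*$. Let $f_1$ be best at $u^*$ and $f_3$ best at $v^*$. The man $u^\circ$ prefers $f_2$ to $f_3$, and the woman $v^\circ$ is indifferent between $f_1$ and $f_2$.

Then $\varphi(f_1)=\varphi(f_2)=D(v^\circ)$ and $\varphi(f_3)=D(u^\circ)$. So the new degree and stability inequalities say precisely that $x(f_1)=x(f_3)=1-x(f_2)$. In the remaining inequalities this common value plays the role of $x(e_0)$. □

Breaking this tie changes exactly one entry of the matrix of (1), after which the system is TDI by [13].

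## 3 Polyhedral results

### 3.1 A single tie

Our first theorem is modelled on the universality theorem of De Loera and Onn for three-way transportation polytopes [5]. As they do, we remove large coefficients by binary expansion.

**Theorem 3.1.** *Let $Q\subseteq[0,1]^d$ be a polytope given by integer inequalities. One can construct in polynomial time a bipartite preference system with a single tie, a face of its polytope $P$, and $d$ edges, such that projection to these edges maps the face bijectively onto $\sigma Q$ for some rational $\sigma>0$.*

*Proof.* Denote the coordinates by $\xi_1,\dots,\xi_d$, and add a variable $\xi_0$ fixed to $1$. Write each inequality as $\sum_i\alpha_i\xi_i\leqslant\sum_i\alpha'_i\xi_i$ with nonnegative integer coefficients. Choose the least $L$ such that $2^L$ exceeds the sum of the coefficients on every side.

Introduce variables for $\xi_i/2^k$ $(1\leqslant k\leqslant L)$ by equations of the form $p+p=p'$. After division by $2^L$, each side of an inequality is a sum of at most $(d+1)L$ of these variables. Introduce a variable for every partial sum, beginning with a variable fixed to $0$, and a slack variable for every inequality.

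All new variables are affine functions of $\xi$, and they lie in $[0,1]$ when $\xi\in Q$. Hence $Q$ is the bijective projection of the solution set of a system with variables in $[0,1]$, equations $p+p'=p''$, and some variables fixed to $0$ or $1$.

In layer 1, take a cell $(p,0,p)$ for each variable $p$, fixing $p$ where required. In layer 2, take a cell for each addition and link its ports to the corresponding variables. Pad with zero cells, and apply Theorem 2.2 and Claim 2.3. □

Every rational polytope can be scaled and translated into the unit cube, so the restriction on $Q$ is harmless. To pass to the dual we use the following observation, where $\{\lambda\}=\lambda-\lfloor\lambda\rfloor$.

**Claim 3.2.** *Let $a_1,\dots,a_{|E|}$ be linearly independent rows of* (1) *that are tight at $x\in P$. Write the unit vector of an edge $g$ as $\chi^g=\sum\lambda_ia_i$, and put $c=\sum\{\lambda_i\}a_i$. Then $c$ is integral, $\|c\|_\infty\leqslant2n+2$, the point $x$ is optimal for $c$, and $cx-x(g)\in\mathbb Z$. The multipliers $\{\lambda_i\}$ give an optimal vertex of* (2).

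*Proof.* We have $c=\chi^g-\sum\lfloor\lambda_i\rfloor a_i$, and each $a_ix$ is an integer. A column of (1) has at most $2n+2$ nonzero entries, all $\pm1$. Optimality follows from complementary slackness. The dual solution is a vertex because the rows in its support are independent. □

**Theorem 3.3.** *For every integer $q\geqslant2$ there is a bipartite preference system with a single tie, of size $n=O(\sqrt{\log q})$, and an integer cost function with $\|c\|_\infty\leqslant2n+2$, such that $q$ divides the denominator of $\min\{cx:x\in P\}$. Consequently, $q$ divides the denominator of every rational optimal solution, primal or dual.*

*Proof.* The binary expansion of $q$ gives integers $1=q_0<q_1<\dots<q_\ell=q$ with $\ell\leqslant2\log_2q$ and $q_t\in\{2q_{t-1},\,q_{t-1}+1\}$.

Take cells $C_0,\dots,C_\ell$ with their second variables fixed to $0$. Link the first variable of $C_t$ to that of $C_{t-1}$. All these cells then equal $(\eta,0,\eta)$ for one number $\eta$.

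Put $A_0=C_0$, and take further cells $A_1,\dots,A_\ell$. Link the first variable of $A_t$ to the third variable of $A_{t-1}$. Link its second variable to the third variable of $A_{t-1}$ if $q_t=2q_{t-1}$, and to that of $C_{t-1}$ otherwise. The third variable of $A_t$ is then $q_t\eta$. Fix it to $1$ for $t=\ell$. The equations now have a unique real solution. It has $\eta=1/q$, and all its entries lie in $[0,1]$.

We fold this chain into a square. Let $m=\lceil\sqrt{\ell+1}\,\rceil$, and write $t=km+\rho$ with $0\leqslant k,\rho<m$. Place $C_t$ and $A_t$ in positions $6k,\dots,6k+5$ of layer $1+\rho$ if $k$ is even, and of layer $m+1-\rho$ if $k$ is odd. Consecutive values of $t$ get adjacent layers. Fix all unused cells to zero. We may take $r=m+1$, $b=11$ and $N=99r+3$.

By Theorem 2.2, the face $F$ is a single point $x^*$, and $x^*(g)=\sigma/q$ for an edge $g$ of $C_0$. Claim 2.3 turns $x^*$ into a vertex of $P$ for a single-tie system of size $N+2$. Claim 3.2 gives a cost function whose optimum is congruent to $1/(q(2N+r-1))$ modulo $1$. The last assertion holds because both objective functions have integer coefficients. □

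Theorems 3.1 and 3.3 also hold for complete bipartite graphs. Add the missing edges, ranked strictly and below all old edges. By (F1), our face extended by zeros is still a face, and we apply Claim 3.2 to the completed system.

Further ties can increase the worst-case denominator only by a constant factor in the exponent.

**Theorem 3.4.** *For a bipartite preference system with arbitrary ties and any integer $c$, the dual has an optimal solution with denominator at most $3^{|E|}\leqslant3^{n^2}$.*

*Proof.* The sets $\{f:f\leqslant_ue\}$ for $u\in U$ and $e\in D(u)$, together with all singletons, form a laminar family. The sets $\{f:f\leqslant_ve\}$ for $v\in V$ form another. The incidence matrix of the union of two laminar families is totally unimodular [16, Chapter 41].

Every row of (1) is a signed sum of at most three rows of this matrix. By multilinearity, every subdeterminant of (1) has absolute value at most $3^{|E|}$. Apply Cramer's rule to a basic optimal dual solution. □

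Our example also says something about the original linear program of [13].

**Corollary 3.5.** *For every integer $q\geqslant2$ there is a bipartite preference system without ties, of size $O(\sqrt{\log q})$, and an integer cost function, for which* (2) *has an optimal vertex with denominator divisible by $q$.*

*Proof.* Take the strict system from the proof of Theorem 3.3, before Claim 2.3 is applied. Let $M$ consist of $e_0$ and the opening edges. Every man gets his first choice, so $M$ is stable.

The point $x^*$ is the only real solution of (F1)–(F4). The vector $\chi^M$ satisfies all these equations except the one for the last entry edge. The other equations therefore have rank $|E|-1$, and their solution set is a line with direction $d=x^*-\chi^M$. Here $d(e_0)=-N\sigma$ and $d(g)=\sigma/q$.

Choose $|E|-1$ independent rows among these equations, and add the stability row of $e_0$. Since $d(e_0)\neq0$, we get $|E|$ independent rows, all tight at $\chi^M$. Multiplying $\chi^g=\sum\lambda_ia_i$ by $d$ shows that the added row has coefficient $-1/(Nq)$. Claim 3.2 gives an optimal vertex with $y(e_0)=1-1/(Nq)$. □

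### 3.2 Arbitrary ties

**Theorem 3.6.** *For a bipartite preference system with arbitrary ties,* (1) *is TDI if and only if $P$ is integral.*

The proof reduces the problem to cost functions that are constant on $P$, by Fulkerson's peeling argument [8]. Xiao [19] uses the same reduction, together with prefix sums, for kernels and strict preferences. Related general criteria are given by Guenin and Tunçel [10]. The main work here is to control the implicit equations in the presence of ties. The two claims below do not assume that $P$ is integral.

Fix $x$ in the relative interior of $P$. Call a row of (1) *implicit* if it is tight at $x$, or equivalently on all of $P$. Let
$$Z=\{e:x(e)=0\},\qquad W=\{w:x(D(w))=1\},\qquad S=\{e:x(\varphi(e))=1\}.$$
By Farkas' lemma, the zero vector is a combination of all the implicit rows with positive integer coefficients. So there are nonnegative integer vectors $\zeta,\pi,y$, with supports exactly $Z,W,S$, such that

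$$y(\psi(f))+\zeta(f)=\pi(u)+\pi(v)\qquad(f=uv\in E).\tag{5}$$

Put $X_w(e)=x(\{f:f\leqslant_we\})$. An edge $e=uv\in S$ is *essential* if $X_u(e)>x(e)$ and $X_v(e)>x(e)$.

**Claim 3.7.** *An essential edge is not in $Z$, and it is not tied with another edge of $S$.*

*Proof.* Let $\bar e$ be essential. Break all ties so that $\bar e$ becomes worst in its indifference class at both endnodes. The symbol $\leqslant_w$ continues to denote the original order. In each term below, $u$ and $v$ are the endnodes of the edge in question.

Let $p_w(e)=y(\{f:f\geqslant_we\})-\pi(w)$, and define $p'_w(e)$ in the same way for the tie-broken order. Then $p'_w(e)\leqslant p_w(e)$, and (5) reads $p_u(e)+p_v(e)=y(e)-\zeta(e)$. Hence
$$\delta(e):=y(e)-p'_u(e)-p'_v(e)=\zeta(e)+\big(p_u(e)-p'_u(e)\big)+\big(p_v(e)-p'_v(e)\big)\geqslant0.$$
The number $\delta(\bar e)$ is $\zeta(\bar e)$ plus the sum of $y$ over the other edges tied with $\bar e$. We must show that it is zero.

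Let $h(t)=\max(t,0)^2$ and $\Delta_e(t)=h(t)-h(t-y(e))$. The function $\Delta_e$ is nondecreasing. If $e\in S$, it is zero for $t\leqslant0$ and strictly increasing for $t\geqslant0$. Put
$$\alpha_e=\Delta_e(p'_u(e)),\qquad\gamma_e=\Delta_e\big(p'_u(e)+\delta(e)\big)=h\big(y(e)-p'_v(e)\big)-h\big(-p'_v(e)\big).$$
Then $\gamma_e\geqslant\alpha_e$, and both vanish for $e\notin S$. Telescoping, with $h(-\pi(u))=0$, gives

$$\sum_{e\geqslant_uf}\alpha_e=h(p_u(f)),\qquad\sum_{e\geqslant_vf}\gamma_e=h(\pi(v))-h(-p_v(f)).\tag{6}$$

Let $t_e=X_u(e)-x(e)\geqslant0$. For $e\in S$ we also have $t_e=1-X_v(e)$. From (6) and $\alpha_f\leqslant\Delta_f(p_u(f))$ we get
$$\sum_e\alpha_et_e=\sum_fx(f)\big(h(p_u(f))-\alpha_f\big)\geqslant\sum_fx(f)\,h\big(p_u(f)-y(f)\big).$$
Since $\pi$ is supported on $W$, (6) gives $\sum_{e\in D(v)}\gamma_e\leqslant h(\pi(v))=h(\pi(v))\,x(D(v))$. Therefore
$$\sum_e\gamma_et_e=\sum_e\gamma_e-\sum_fx(f)\big(h(\pi(v))-h(-p_v(f))\big)\leqslant\sum_fx(f)\,h\big(-p_v(f)\big).$$
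The two right-hand sides are equal, because $x(f)>0$ implies $\zeta(f)=0$. So $\sum_e(\gamma_e-\alpha_e)t_e\leqslant0$, and every term vanishes. As $t_{\bar e}>0$, we obtain $\gamma_{\bar e}=\alpha_{\bar e}$.

Suppose $\delta(\bar e)>0$. The strict monotonicity of $\Delta_{\bar e}$ forces $p'_u(\bar e)+\delta(\bar e)\leqslant0$. Exchanging $U$ and $V$ in the argument gives $p'_v(\bar e)+\delta(\bar e)\leqslant0$. The sum of these two inequalities is $y(\bar e)+\delta(\bar e)\leqslant0$, a contradiction. □

**Claim 3.8.** *Every integer vector $c$ in the linear span of the implicit rows is a nonnegative integer combination of them.*

*Proof.* It suffices to find an integer combination that agrees with $c$ outside $Z$. The coordinates in $Z$ can then be corrected by the nonnegativity rows, and the signs by adding a large multiple of (5).

Suppose $e\in S$ is not essential, say $X_u(e)=x(e)$. Then $X_v(e)=1$, so $v\in W$, and $\varphi(e)$ differs from $D(v)$ only in edges of $Z$. Hence there are real vectors $\lambda$, supported on the essential edges, and $\mu$, supported on $W$, such that

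$$c(f)=r_u(f)+r_v(f)-\lambda(f)\qquad(f=uv\notin Z),\tag{7}$$

where $r_w(f)=\lambda(\{e:e\geqslant_wf\})+\mu(w)$.

We round down at men and up at women. Put $\hat\mu(u)=\lfloor\mu(u)\rfloor$, $\hat\mu(v)=\lceil\mu(v)\rceil$, and
$$\hat\lambda(e)=\lfloor r_u(e)\rfloor-\lfloor r_u(e)-\lambda(e)\rfloor=\lceil r_v(e)\rceil-\lceil r_v(e)-\lambda(e)\rceil.$$
If $e$ is not essential, both expressions are zero. If $e$ is essential, then $e\notin Z$ by Claim 3.7, and the expressions agree by (7) because $c(e)$ is an integer.

By Claim 3.7, each indifference class contains at most one essential edge. So the sums $\hat r_w$ formed from $\hat\lambda,\hat\mu$ telescope to $\hat r_u(f)=\lfloor r_u(f)\rfloor$ and $\hat r_v(f)=\lceil r_v(f)\rceil$. For $f\notin Z$ it follows that
$$\hat r_u(f)+\hat r_v(f)-\hat\lambda(f)=\lfloor r_u(f)-\lambda(f)\rfloor+\lceil r_v(f)\rceil=c(f).$$
Since $\hat\lambda$ is supported on $S$ and $\hat\mu$ on $W$, this is the required combination. □

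*Proof of Theorem 3.6.* A TDI system with integer right-hand side defines an integral polyhedron [6]. Conversely, let $P$ be integral. Its vertices are matchings, so every row of (1) has slack $0$ or $1$ at every vertex.

For an integer $c$ with minimum $\omega$ over $P$, we use induction on $\Phi(c)=\sum_{x'}(cx'-\omega)$, summed over the vertices $x'$ of $P$. If $\Phi(c)=0$, then $c$ lies in the span of the implicit rows, and Claim 3.8 gives an integer optimal dual solution.

Otherwise the optimal face is proper, so some non-implicit row $ax\geqslant a_0$ is tight on it. Every non-optimal vertex costs at least $\omega+1$ and has slack at most $1$ in this row. Thus the minimum of $c-a$ is $\omega-a_0$, and $\Phi(c-a)<\Phi(c)$. Take an integer optimal dual solution for $c-a$, and raise the multiplier of this row by $1$. □

Theorem 3.6 and the theorem of [4] for strict non-bipartite systems do not extend to non-bipartite systems with ties. Take $K_4$ on the node set $\mathbb Z_4$. Let node $i$ prefer its edge to $i+1$ and be indifferent between its other two edges.

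Then $\varphi(\{i,i+1\})=D(i+1)$, so $P$ is given by $x\geqslant0$ and $x(D(i))=1$ for all $i$. This is the triangle spanned by the three perfect matchings, so $P$ is integral. The cost $c\equiv1$ is constant on $P$, and the only implicit rows are $\pm\chi^{D(i)}$. An integer dual optimum would give integers $\mu_i$ with $\mu_i+\mu_j=1$ for all $i\neq j$, which is impossible.

### 3.3 Other descriptions

Finally, a single tie cannot be handled by choosing another small system in the edge variables. The example uses a realization of partial orders by preferences in the spirit of Irving and Leather [11]. Its inequalities resemble the alternating chain inequalities for double order polytopes [3].

**Theorem 3.9.** *For every $k\geqslant1$ there is a bipartite preference system of size $8k+6$ with a single tie, for which the convex hull of the weakly stable matchings has at least $4^k$ facets.*

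*Proof.* Take disjoint sets $L_0,\dots,L_{2k+1}$, where $L_0=\{a\}$, $L_{2k+1}=\{a'\}$, and the others have two elements each. An element is *even* or *odd* according to the index of its set.

For each element $p$, take a 4-cycle on $u_p,u'_p,v_p,v'_p$. The men prefer the perfect matching $\{u_pv_p,u'_pv'_p\}$, and the women prefer the other one. Add the following *extra* edges: $u^*v_a$, $u_{a'}v^*$, and $u_{p'}v_p$ whenever $p$ is even and $p'$ lies in an adjacent set. At a cycle node, rank the extra edges strictly between the two cycle edges. Add $e_0=u^*v^*$, best at both ends, and apply Claim 2.3.

Consider the face of the integer hull of $P'$ on which the extra edges are unused and all cycle nodes are covered. It suffices to find $4^k$ facets of this face. Let $t(p)=1$ if the cycle of $p$ uses the women's matching, and $t(p)=0$ otherwise. Put $\mu=1-x(e_0)$. The vertices of the face are the $0/1$ vectors $(t,\mu)$ with
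$$t(p')\leqslant t(p)\quad(p\text{ even, }p'\text{ in an adjacent set}),\qquad\mu\leqslant t(a),\qquad t(a')\leqslant1-\mu.$$

For each of the $4^k$ choices of $p_i\in L_i$ $(0\leqslant i\leqslant2k+1)$, consider

$$\sum_{i=0}^k\big(t(p_{2i})-t(p_{2i+1})\big)\geqslant\mu.\tag{8}$$

All terms on the left are nonnegative. If they all vanish, then $t(a)\leqslant t(a')$, so $\mu=0$. Hence (8) is valid.

Set the unchosen even elements to $1$ and the unchosen odd elements to $0$. On $p_0,\dots,p_{2k+1}$, use either of the following patterns:

- $2i$ zeros followed by ones, with $\mu=0$, for $0\leqslant i\leqslant k+1$;
- $2i+1$ ones followed by zeros, with $\mu=1$, for $0\leqslant i\leqslant k$.

These are $2k+3$ affinely independent points at which (8) is tight. Each of the $2k$ unchosen elements gives one more: flip an even element in the all-zero pattern, or an odd element in the all-one pattern. We obtain $4k+3$ affinely independent tight points in $\mathbb R^{4k+3}$. A pattern of the second kind with $\mu=0$ is not tight. So the face is full-dimensional in these coordinates, and the inequalities (8) define distinct facets. □

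The restriction to edge variables matters here. With a single tie, the convex hull is that of the union of two stable marriage polytopes, so it has a small extended formulation by disjunctive programming [7].
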